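# A Resistance Formula for the Worst-Case Settling Time of Adaptive Signum Observers

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how long the adaptive signum observer of Santilli, Marino and Gasparri can take to become exact. In that observer, each gain integrates the absolute value of a local error. We consider any weighted digraph whose nodes are all reachable from the observed signal. If no gain starts below the input bound, the error vanishes by a deadline that is independent of the initial error. On a connected undirected graph the deadline is $\frac{\pi}{2}\sum_l\sqrt{r_l}$, where $r_l$ is the effective resistance between node $l$ and the observed signal. On a digraph, the analogous sum runs over the heaviest chain of strongly connected components. For every such graph this is the exact worst case, provided the inputs at different nodes may differ, however slightly. For an exactly common input, the worst case over 2-hop neighborhoods of $m$ agents lies between $0.70\,m$ and $2.73\,m$. If the gains start too low, finite-time convergence can fail, but from any fixed time beyond the deadline the error is at most a constant times the gain deficit. Applied to the signed gradient descent of $n$ agents, the same gain law minimizes every differentiable $\lambda$-strongly convex cost within time $n\pi/(2\sqrt\lambda)$, and this bound is sharp. For locally coupled strongly convex costs with Lipschitz gradient, the two results yield a 1-hop fixed-time protocol with no tuning parameters.**

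## I. Introduction

When a network minimizes a sum of locally coupled costs, the partial gradient of an agent depends on states two hops away. Santilli, Marino and Gasparri [1] estimate those states with the signum observer of [2], and let each observer gain grow at a rate equal to the absolute local error. Their aim is convergence that does not depend on the topology. A natural question remains: what does the topology cost in time?

The integral gain law is classical in sliding mode control [3], [4]. For a single loop, Zhu and Khayati [5] re-examined its convergence proof and estimated its reaching time. On networks, related laws give asymptotic tracking of a leader with unknown input [6], [7]. Sufficiently large constant gains give finite-time tracking [8], now available at arbitrary order [9], in a time that grows with the initial error. Signed gradient flows with constant gains have the same limitation [10], [11].

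A settling time bounded over all initial errors is called *fixed* [12]. It is usually obtained with superlinear feedback, as in [12]–[14], or with gains scheduled on a clock; see the review [15]. Gains computed from the initial state can also be used [16]. Least upper bounds on the settling time are known for some scalar laws [17]. We know of no earlier fixed-time result for the integral law on networks, and of no earlier fixed-time signum protocol whose worst case has been determined on every graph.

We show that the observer of [1], unchanged, converges in fixed time when its gains start at or above the input bound (Theorem 1). On each graph our deadline is exact if arbitrarily small input mismatch is allowed (Theorem 5). Without mismatch, it gives the correct worst-case order over 2-hop neighborhoods (Theorem 6). We also describe what survives when the gains start too low (Theorem 2 and Proposition 1). Finally, we obtain a sharp fixed-time bound for the descent on strongly convex costs (Theorems 3 and 7) and a distributed implementation (Theorem 4).

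For one node without input the mechanism is elementary: error and gain trace at most a quarter turn of a harmonic oscillator. Our main point is that in a network each node has one quarter turn to spend, and the nodes can be made to spend them one after another.

## II. Preliminaries

### A. Agent and Observer Modeling

Consider $n$ agents $\dot x_i=u_i\in\mathbb R^d$ on an undirected graph. Let $\bar{\mathcal N}_i^k$ be the set of agents within distance $k$ of $i$, including $i$. The cost is $J=\sum_iJ_i$, where $J_i$ depends only on the states in $\bar{\mathcal N}_i^1$. Hence $\nabla_{x_i}J$ depends only on those in $\bar{\mathcal N}_i^2$.

In the observer of [1, eqs. (8), (9), (13)], each $l\in\bar{\mathcal N}_i^2$ updates an estimate of $x_i$ by

$$\dot{\hat x}_{l,i}=\theta_{l,i}\operatorname{sign}\sigma_{l,i},\qquad \dot\theta_{l,i}=\|\sigma_{l,i}\|_1, \tag{1}$$

where

$$\sigma_{l,i}=\sum_{j\in\bar{\mathcal N}_l^1\cap\bar{\mathcal N}_i^2}(\hat x_{j,i}-\hat x_{l,i})+[l=i]\,(x_i-\hat x_{i,i}).$$

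Here $[\cdot]$ is an indicator. The sign acts componentwise and may take any value in $[-1,1]$ at zero. Solutions are locally absolutely continuous and satisfy the resulting inclusion almost everywhere (a.e.). They exist locally, and globally under linear growth [18]. Our upper bounds hold for every solution.

Fix $i$, take $d=1$, and put $z_l=x_i-\hat x_{l,i}$. Then (1) is an instance of

$$\dot z_l=-\theta_l\operatorname{sign}\sigma_l+\mu_l(t),\qquad \dot\theta_l=|\sigma_l|,\qquad \sigma=Mz, \tag{2}$$

for $l=1,\dots,m$, with measurable inputs $|\mu_l|\le c$ and $c>0$. In (1), $m=|\bar{\mathcal N}_i^2|$, all $\mu_l$ equal $u_i$, and $M=\mathcal L+e_ie_i^T$, where $\mathcal L$ is the Laplacian of the subgraph induced by $\bar{\mathcal N}_i^2$. Unequal inputs model disturbances at individual nodes. We study (2) under the following standing assumption.

**Assumption 1.** $M$ is nonsingular, with nonpositive off-diagonal entries and nonnegative row sums.

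Such an $M$ is the pinned Laplacian of a weighted digraph whose nodes are all reachable from the observed signal.

### B. Resistances

Draw an edge $k\to l$ when $M_{lk}<0$. Write $k\preceq l$ if $k=l$ or a directed path leads from $k$ to $l$. Put $G=M^{-1}$ and $r_l=G_{ll}$. Then

$$0\le G_{lk}\le r_k,\qquad G_{lk}>0\iff k\preceq l. \tag{3}$$

Indeed, let $D$ be the diagonal part of $M$. The matrix $P=I-D^{-1}M$ is substochastic with spectral radius below one, and $G=\sum_{j\ge0}P^jD^{-1}$. Thus $G_{lk}/G_{kk}$ is the probability that the associated killed walk from $l$ visits $k$.

For symmetric $M$, $r_l$ is the effective resistance between $l$ and the observed signal [19]. For (1), Rayleigh monotonicity gives $r_l\le1+\operatorname{dist}(l,i)\le3$.

Call the strongly connected components *classes*. Write $\mathcal B\prec\mathcal C$ if a path leads from $\mathcal B$ to a different class $\mathcal C$, and say that $\mathcal B$ is *upstream* of $\mathcal C$. With $\max\emptyset=0$, define

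$$\tau_{\mathcal C}=\frac\pi2\sum_{l\in\mathcal C}\sqrt{r_l},\qquad t_{\mathcal C}=\tau_{\mathcal C}+\max_{\mathcal B\prec\mathcal C}t_{\mathcal B},\qquad T^\star=\max_{\mathcal C}t_{\mathcal C}. \tag{4}$$

So $T^\star$ is the largest sum of the $\tau_{\mathcal C}$ along a chain of classes. On a strongly connected graph,

$$T^\star=\frac\pi2\sum_{l=1}^m\sqrt{r_l}.$$

### C. Problem Setting

The *settling time* of a solution is $T=\inf\{t\ge0: z\equiv0\text{ on }[t,\infty)\}$.

**Problem 1.** Given $M$, find the supremum of $T$ over all solutions of (2) with $|\mu_l|\le c\le\theta_l(0)$ for every $l$.

Define the *margins* $w_l=\theta_l-c$ and the *deficit* $\Delta=\max_l(c-\theta_l(0))^+$. Our error estimates use only the relations

$$w_l(0)\ge-\Delta,\qquad \dot w_l\ge|\sigma_l|,\qquad (\operatorname{sign}\sigma_l)\,\dot z_l\le-w_l\ \text{ where }\sigma_l\ne0. \tag{5}$$

For $d>1$, each coordinate of (1) satisfies (5) if $\|u_i\|_\infty\le c$.

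We repeatedly use the fact that an absolutely continuous function has zero derivative a.e. on its zero set.

## III. Fixed-Time Convergence with Integral Gains

### A. Fixed-Time Convergence of Local Observers

Let $a_l=|\sigma_l|$ and $S=Ga$. The $S_l$ are analogous to the workloads of a fluid queueing network [20]. The first lemma rests on a discrete Kato inequality, and the second on a Prüfer angle.

**Lemma 1.** *Assume (5), and let $\kappa=1+2\sum_kr_kM_{kk}$. Then, a.e.,*

$$\dot S_l\le-(w_l+\Delta)[a_l>0]+\kappa\Delta .$$

*Proof.* Put $v=-\dot z$, and let $|v|$ be its componentwise absolute value. We claim that

$$\dot a_k\le-(M|v|)_k+2\Delta M_{kk}. \tag{6}$$

Suppose $\sigma_k\neq0$, and let $s$ be its sign. By (5), $sv_k\ge-\Delta$, so $sv_k\ge|v_k|-2\Delta$. Substituting in

$$\dot a_k=-M_{kk}sv_k+\sum_{j\ne k}|M_{kj}|\,sv_j$$

gives (6).

Almost everywhere on $\{\sigma_k=0\}$ we have $\dot a_k=0$ and $(Mv)_k=0$. The latter implies $M_{kk}|v_k|\le\sum_{j\ne k}|M_{kj}||v_j|$, so (6) holds there too.

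Multiplying (6) by $G\ge0$ and using (3) gives $\dot S_l\le-|v_l|+(\kappa-1)\Delta$. Finally, $|v_l|\ge w_l[a_l>0]$ by (5). □

**Lemma 2.** *Assume (5). For every node $l$, all $0\le t_0<t_1$ and all $\beta>0$,*

$$\int_{t_0}^{t_1}\frac{r_la_l}{S_l+\kappa\Delta(t_1-t)+\beta}\,dt\le\frac\pi2\sqrt{r_l}. \tag{7}$$

*Proof.* Let $p$ be the denominator and let $q=w_l+\Delta\ge0$. Since $r_la_l\le S_l<p$, Lemma 1 and (5) give

$$\dot p\le-q\,[a_l>0]\le-\frac{q\,r_la_l}{p},\qquad \dot q\ge a_l .$$

The angle $\phi=\arctan(\sqrt{r_l}\,q/p)$ therefore satisfies

$$\dot\phi=\sqrt{r_l}\,\frac{p\dot q-q\dot p}{p^2+r_lq^2}\ge\sqrt{r_l}\,\frac{pa_l+r_lq^2a_l/p}{p^2+r_lq^2}=\frac{\sqrt{r_l}\,a_l}{p}.$$

Since $0\le\phi<\pi/2$, integration proves (7). □

**Theorem 1.** *If (5) holds with $\Delta=0$, then $z(t)=0$ for all $t\ge T^\star$. In particular, if $\|u_i\|_\infty\le c\le\theta_{l,i}(0)$ for all $l$, then all estimates of $x_i$ in (1) are exact for*

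$$t\ge\frac{\sqrt3\,\pi}{2}\,|\bar{\mathcal N}_i^2|.$$

*Proof.* We show by induction along $\prec$ that $\sigma$ vanishes on $\mathcal C$ for $t\ge t_{\mathcal C}$. Put

$$A=\sum_{k\in\mathcal C}r_ka_k,\qquad t_0=t_{\mathcal C}-\tau_{\mathcal C}. \tag{8}$$

After $t_0$, the induction hypothesis gives $a_k=0$ upstream of $\mathcal C$. By (3), $S_l\le A$ for all $l\in\mathcal C$ from then on.

Suppose $A(t_1)>0$ for some $t_1>t_{\mathcal C}$. Then $S_l(t_1)>0$ for some $l\in\mathcal C$. By Lemma 1, $S_l$ is nonincreasing, so $A>0$ throughout $[t_0,t_1]$. Summing (7) over $\mathcal C$ gives

$$\int_{t_0}^{t_1}\frac{A}{A+\beta}\,dt\le\tau_{\mathcal C}.$$

Letting $\beta\downarrow0$ yields $t_1\le t_{\mathcal C}$, a contradiction. This completes the induction, and $z=G\sigma$ vanishes from $T^\star$ on. The last assertion follows from $r_l\le3$. □

Three consequences help to read the formula.

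- With unit weights, a directed tree rooted at the observed signal has $T^\star=\frac\pi2\times\text{depth}$. An undirected path pinned at one end has $r_l=l$ and $T^\star\sim\frac\pi3m^{3/2}$.
- By rescaling time, the law $\dot\theta_l=\gamma^2|\sigma_l|$ with $\gamma>0$ has deadline $T^\star/\gamma$.
- The estimates move at speeds bounded by the gains. Large initial errors are therefore paid for with large final gains.

### B. Initial Gains Below the Input Bound

If $c$ is unknown, the deficit may be positive. The observer still forgets its initial error in fixed time.

**Theorem 2.** *Let $\Delta>0$. Along every solution of (2), $z\to0$ and the gains converge. For each $t_1>T^\star$ there is a constant $K$, depending only on $M$ and $t_1$, such that*

$$\sup_{t\ge t_1}\|z(t)\|+\int_{t_1}^\infty\|z\|\,dt\le K\Delta. \tag{9}$$

*Proof.* Implicit constants below depend only on $M$ and on the chosen $t_1$.

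*Step 1: small errors remain small.* Let $\mathcal U$ be a set of nodes that contains $k$ whenever $k\preceq l\in\mathcal U$. Put $h=G\mathbf 1>0$ and

$$Y=\max_{l\in\mathcal U}\frac{|z_l|}{h_l},\qquad V=Y^2+\sum_{l\in\mathcal U}\frac{\big((\Delta-w_l)^+\big)^2}{h_l}.$$

At a time with $Y>0$, let $k$ attain the maximum and let $s=\operatorname{sign}z_k$. The sign pattern of $M$ gives $s\sigma_k\ge Y(Mh)_k=Y$. At almost every such time, (5) thus gives $\dot Y=s\dot z_k/h_k\le-w_k/h_k$ and $\dot w_k\ge Y$. Every term of the sum in $V$ is nonincreasing, so

$$\dot V\le-\frac{2Y}{h_k}\big(w_k+(\Delta-w_k)^+\big)\le-\frac{2\Delta\,Y}{\max_lh_l}. \tag{10}$$

The final bound also holds a.e. where $Y=0$.

Hence $Y$ is integrable. Both $V$ and the sum in it converge, so $Y\to0$. Taking $\mathcal U$ to be all nodes proves the first assertion.

Moreover, $(\Delta-w_l)^+\le2\Delta$. So if $Y=O(\Delta)$ at one time, then by (10) its subsequent supremum and its subsequent integral are both $O(\Delta)$.

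*Step 2: errors become small.* Let $\mathcal U$ consist of a class $\mathcal C$ and all classes upstream of it. We show by induction that, for each $t_1>t_{\mathcal C}$, the errors on $\mathcal U$ are $O(\Delta)$ on $[t_1,\infty)$.

Put $\varepsilon=(t_1-t_{\mathcal C})/2$ and $t_0=t_{\mathcal C}-\tau_{\mathcal C}+\varepsilon$. By induction, $a_k=O(\Delta)$ after $t_0$ for $k\in\mathcal U\setminus\mathcal C$. Define $A$ as in (8). By (3), for $l\in\mathcal C$ the denominator of (7) with $\beta=\Delta$ is at most $A+K'\Delta$ for a constant $K'$. Therefore

$$\int_{t_0}^{t_1}\frac{A}{A+K'\Delta}\,dt\le\tau_{\mathcal C}.$$

The interval has length $\tau_{\mathcal C}+\varepsilon$, so at some time in it $A\le K'\Delta\tau_{\mathcal C}/\varepsilon$. At that time $\sigma$, and hence $z=G\sigma$, is $O(\Delta)$ on $\mathcal U$. Step 1 completes the induction.

For $t_1>T^\star$ we obtain $z(t_1)=O(\Delta)$, and Step 1 applied to all nodes gives (9). □

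However small the deficit is, exact settling can be lost.

**Proposition 1.** *Consider (1) with $d=1$ and nonnegative initial gains, one of which satisfies $\theta_k(0)<c$. There is an input $u$ with $|u|\le c$ for which every solution with sufficiently small initial error has $T=\infty$.*

*Proof.* Put $Q=z^TMz+\|\theta\|^2-\|\theta(0)\|^2$. Since $\theta\ge\theta(0)\ge0$,

$$Q\ge z^TMz+\|\theta-\theta(0)\|^2 .$$

Here $M$ is positive definite and $\mathbf 1^TM\mathbf 1=1$. By Cauchy–Schwarz, $\dot Q=2u\,\mathbf 1^TMz\le2|u|\sqrt Q$. Thus

$$\|\theta(t)-\theta(0)\|\le\sqrt{Q(0)}+\int_0^\infty|u|\,dt .$$

Let $u=c$ on the intervals $[j,j+\varepsilon2^{-j}]$, $j\ge1$, and $u=0$ elsewhere. For small $\varepsilon$ and $z(0)$, we have $\theta_k<c$ forever. But $z\equiv0$ on one of these intervals would require $\theta_k\ge c$. □

So boundedness of the input, which is the only property of it used in the proof of [1, Theorem 1], does not imply finite-time convergence. The rate in [1, eq. (20)] involves the smallest gain derivative, which vanishes with the error. Our input is not generated by the descent law, so Proposition 1 does not decide whether the closed loop of [1] always settles when the gains start too low.

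### C. Fixed-Time Convergence of the Signed Gradient Descent

In [1] the agents have constant speeds $c_i$. We now give the speeds the same law as the observer gains:

$$\dot x_i=-c_i\operatorname{sign}\nabla_{x_i}J(x),\qquad \dot c_i=\|\nabla_{x_i}J(x)\|_1,\qquad c_i(0)\ge0. \tag{11}$$

**Theorem 3.** *Let $J$ be differentiable and $\lambda$-strongly convex, with minimizer $x^\star$. Every solution of (11) satisfies $x(t)=x^\star$ for $t\ge n\pi/(2\sqrt\lambda)$.*

*Proof.* Put $E=J(x)-J(x^\star)$. Then $\dot E=-\sum_ic_i\dot c_i$, so $2E+\sum_ic_i^2$ is constant. In particular, the speeds are bounded and solutions are global.

Suppose $E(t_1)>0$, and put $R_i^2=2E(t_1)+c_i(t_1)^2$. All speeds are nondecreasing, so on $[0,t_1]$ conservation gives $2E\ge R_i^2-c_i^2>0$ for every $i$. Strong convexity gives $\sum_i\dot c_i\ge\|\nabla J\|\ge\sqrt{2\lambda E}$. Hence

$$\sqrt\lambda\le\sum_i\frac{\dot c_i}{\sqrt{2E}}\le\sum_i\frac{\dot c_i}{\sqrt{R_i^2-c_i^2}}=\frac{d}{dt}\sum_i\arcsin\frac{c_i}{R_i}.$$

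Integrating gives $\sqrt\lambda\,t_1<n\pi/2$. □

Conserved energy and quarter periods also underlie restarted Hamiltonian methods [21]. The flow (11) needs no restarts.

To distribute (11), agent $i$ evaluates its partial gradient at its own estimates $\hat{\boldsymbol x}_i=(\hat x_{i,j})_{j\in\bar{\mathcal N}_i^2}$. The estimates obey the first equation of (1). Their gains must keep up with $c_i$, so we set

$$\begin{aligned}
\dot\theta_{l,i}&=\|\sigma_{l,i}\|_1+\|\nabla_{x_i}J(\hat{\boldsymbol x}_i)\|_1, && l\in\bar{\mathcal N}_i^1,\\
\theta_{l,i}&=\theta_{j,i}+\omega_{l,i},\quad \dot\omega_{l,i}=\|\sigma_{l,i}\|_1, && l\in\bar{\mathcal N}_i^2\setminus\bar{\mathcal N}_i^1,
\end{aligned} \tag{12}$$

where $j$ is a fixed common neighbor of $l$ and $i$. All speeds and gain variables start at zero. As in [1], neighbors exchange their gradient formulas once. After that, every transmitted quantity is a function of the sender's own state, so no second communication round is needed.

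**Theorem 4.** *Let the locally coupled cost $J$ be $\lambda$-strongly convex with globally Lipschitz gradient. Under this protocol, from any initial states and estimates, $x(t)=x^\star$ for*

$$t\ge\frac\pi2\Big(\sqrt3\,\max_i|\bar{\mathcal N}_i^2|+\frac n{\sqrt\lambda}\Big).$$

*Proof.* The right-hand side has linear growth, so solutions are global. Fix $i$ and put $w_l=\theta_{l,i}-c_i$. By (12), $w_l(0)=0$ and $\dot w_l\ge\|\sigma_{l,i}\|_1$. Since $\|\dot x_i\|_\infty\le c_i$, each coordinate of the estimation error satisfies (5) with $\Delta=0$.

By Theorem 1, all estimates are exact from time $\frac{\sqrt3\pi}2\max_i|\bar{\mathcal N}_i^2|$ on. The agents then obey (11), and Theorem 3 applies. □

## IV. Worst-Case Trajectories

We test the bounds with explicit trajectories. In each of them the nodes act in succession, each at a much smaller amplitude than the one before.

### A. Local Observers

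A *profile* is a Lipschitz curve $\sigma:[0,t_1]\to[0,\infty)^m$ with $\sigma(t_1)\ne0$. Associate with it $w(t)=\int_0^t\sigma$ and $v=-G\dot\sigma$.

**Lemma 3.** *Suppose a profile admits bounded measurable $\delta_l\ge0$ such that, a.e.,*

$$v_l\le w_l+\delta_l,\quad\text{with equality where }\sigma_l>0. \tag{13}$$

*Then for all small $\varepsilon>0$, system (2) has a solution with $\theta(0)=c\mathbf 1$ and $T>t_1$. Its inputs are $\mu_l=c-\varepsilon\delta_l$ on $[0,t_1]$ and $\mu_l=c$ afterwards.*

*Proof.* Take $z=\varepsilon G\sigma$ and $\theta_l=c+\varepsilon w_l$. Then $\dot\theta_l=|(Mz)_l|$ and $\dot z_l=\mu_l-\theta_ls_l$, where

$$s_l=\frac{c+\varepsilon(v_l-\delta_l)}{c+\varepsilon w_l}.$$

For small $\varepsilon$, (13) gives $s_l\in[0,1]$, with $s_l=1$ where $\sigma_l>0$. This is a solution with $z(t_1)\neq0$, and any continuation of it has $T>t_1$. □

A *swing of node $k$ with parameter $\rho>0$* is a piece of profile on which

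$$\sigma=\sigma_ke_k,\qquad \rho\,\dot\sigma_k=-w_k,\qquad \dot w_k=\sigma_k .$$

Suppose it starts from $\sigma_k=A_k>0$ and $w_k=\nu A_k$ with $\nu\ge0$. Then $\sigma_k$ would reach zero after time

$$\sqrt\rho\,\Big(\frac\pi2-\arctan\frac{\nu}{\sqrt\rho}\Big), \tag{14}$$

with $w_k=A_k\sqrt{\rho+\nu^2}$. We stop it just before, at a small value $\sigma_k=B>0$. For small $\nu$ and $B/A_k$, its duration is arbitrarily close to $\frac\pi2\sqrt\rho$.

**Theorem 5.** *For every $M$ satisfying Assumption 1, the answer to Problem 1 is $T^\star$. The supremum is unchanged if $\theta(0)=c\mathbf 1$ and all inputs take values in $[c-\eta,c]$, for any fixed $0<\eta\le c$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take a chain of classes attaining (4), and number its nodes $1,\dots,\ell$ class by class. By (3), $G_{k+1,k}>0$ for $k<\ell$.

With $\delta_l=(v_l-w_l)^+$, condition (13) reduces to $v_l\ge w_l$ where $\sigma_l>0$.

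Start at $\sigma=e_1$. At stage $k$, perform a swing of node $k$ with $\rho=r_k$. On it $v_k=w_k$, as required.

If $k<\ell$, next interpolate linearly, over a time $\tau$, from $Be_k$ to $A_{k+1}e_{k+1}$, where

$$A_{k+1}=\frac{B\,G_{k+1,k}}{2r_{k+1}} .$$

During this handover, (3) gives for $l\in\{k,k+1\}$

$$\tau v_l=BG_{lk}-A_{k+1}G_{l,k+1}\ge\tfrac12BG_{k+1,k}>0 .$$

The $w_l$ remain bounded as $\tau\downarrow0$, so $v_l\ge w_l$ for small $\tau$. The next swing starts with $\nu=\tau/2$.

The total duration can thus be made arbitrarily close to $\frac\pi2\sum_{k\le\ell}\sqrt{r_k}=T^\star$. Apply Lemma 3 with $\varepsilon\delta_l\le\eta$. □

For the undisturbed observer (1), all $\delta_l$ must coincide. The nodes can still be made to act in succession on a suitable graph.

**Theorem 6.** *Let $m\ge2$. Let $T_m$ be the supremum of the settling time of (1) over all graphs with $|\bar{\mathcal N}_i^2|=m$ and all solutions with $\|u_i\|_\infty\le c\le\theta_{l,i}(0)$. Then*

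$$\frac{\pi}{2\sqrt5}\,m\le T_m\le\frac{\sqrt3\,\pi}{2}\,m .$$

*Proof.* The upper bound is Theorem 1. For the lower bound we may take $d=1$, keeping any other coordinates at zero.

*Step 1: the graph.* Take a path on the nodes $1,\dots,m-1$, with Laplacian $\mathcal L_0$, and join each of them to the observed agent $i=m$. Direct multiplication shows

$$G=\mathbf 1\mathbf 1^T+\operatorname{diag}(F,0),\qquad F=(I+\mathcal L_0)^{-1}.$$

All entries of $F$ are positive by (3). For $k\le l\le m-2$, summing the rows $j>l$ of $(I+\mathcal L_0)Fe_k=e_k$ gives

$$F_{lk}-F_{l+1,k}=\sum_{j>l}F_{jk}>0. \tag{15}$$

Consequently,

$$G_{kk}>G_{k+1,k}>\dots>G_{mk}>0. \tag{16}$$

Set $\rho_k=G_{kk}-G_{k+1,k}$, with the convention $G_{m+1,m}=0$. For $k\le m-2$, (15) gives $F_{k+1,k}\le\rho_k$, so $F_{kk}\le2\rho_k$. Row $k$ of the same linear system gives $1\le2F_{kk}+\rho_k\le5\rho_k$. Also $\rho_{m-1}=F_{m-1,m-1}\ge\frac12$ and $\rho_m=1$. Thus every $\rho_k\ge\frac15$.

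It remains to build a profile of duration close to $\frac\pi2\sum_k\sqrt{\rho_k}$ that satisfies (13) with a common $\delta$. Start at $\sigma=e_1$. Stage $k$ consists of a swing and, if $k<m$, a handover.

*Step 2: the swing.* Swing node $k$ with parameter $\rho_k$. Put $q=w_k/\rho_k$ and $\delta=qG_{k+1,k}\ge0$. Then $v_l=qG_{lk}$. Hence $v_k=w_k+\delta$, and (16) gives $v_l\le\delta$ for $l>k$.

*Step 3: the handover.* By (16), we can fix $\alpha>0$, depending only on $G$, so small that the numbers $b_l=G_{lk}-\alpha G_{l,k+1}$ satisfy $b_k>b_{k+1}>\dots>b_m>0$. Starting from $Be_k$, run

$$\dot\sigma=q\,(\alpha e_{k+1}-e_k),\qquad q=\frac{w_k-w_{k+1}}{b_k-b_{k+1}},\qquad \delta=qb_{k+1}-w_{k+1}$$

until $\sigma_k=0$. Here $v_l=qb_l$, so equality holds in (13) for $l=k,k+1$.

Let $B\downarrow0$ with all earlier choices fixed. The initial value of $q$ tends to a positive limit, and $\dot q=O(B)$. So the handover lasts $O(B)$, and $w_{k+1}=O(B^2)$ throughout. For small $B$ it follows that $\delta\ge0$ and that $v_l\le\delta$ for $l>k+1$. The next swing starts with $A_{k+1}=\alpha B$ and $\nu=O(B)$.

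*Step 4: earlier nodes.* If $\nu\le1$ and $B$ is small, then throughout stage $k$ we have $\|v\|_\infty\le KA_k$, with $K$ depending only on $G$. At each stage choose $B$ so small that also

$$K\alpha B\le\min_{j\le k}w_j$$

at the end of the stage. This is possible because the right side has a positive limit as $B\downarrow0$. Then $v_j\le w_j$ for $j\le k$ during stage $k+1$.

Thus (13) holds at every node, and Lemma 3 with (14) completes the proof. □

On this graph $\|G\|\le m+1$, so the slowest linear mode has quarter period at most $\frac\pi2\sqrt{m+1}$. The settling time of order $m$ comes from the succession of nodes.

### B. Signed Gradient Descent

The factor $n$ in Theorem 3 is needed even without inputs and with condition number close to one.

**Theorem 7.** *Let $n\ge1$ and $\lambda,\varepsilon>0$. On the path with $n$ agents and $d=1$, there is a smooth sum $J$ of locally coupled costs, each strongly convex in its arguments, such that $\lambda I\preceq\nabla^2J\preceq(1+\varepsilon)\lambda I$ and the following holds. From some initial state with zero speeds, every solution of (11) needs time at least $(1-\varepsilon)n\pi/(2\sqrt\lambda)$ to reach $x^\star$.*

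*Proof.* Multiplying $J$ by $b^2$ divides times by $b$. It therefore suffices to obtain Hessians arbitrarily close to $I$ and times arbitrarily close to $n\pi/2$.

*Step 1: the cost.* Fix $0<\eta<\frac16$. Choose smooth nondecreasing functions $\psi$ and $\chi$ such that:

- $\psi=0$ on $(-\infty,\eta/2]$ and $\psi=1$ on $[\eta,\infty)$;
- $\chi$ is bounded, $\chi(y)=y$ on $[-1,1]$, $\chi'\le1$, and $|\chi''|\le\eta$.

For $\gamma>0$, put $y_k=x_k/\gamma^k$ and

$$J(x)=\frac12\|x\|^2-\sum_{k=2}^n\gamma^{2k}\psi(y_{k-1})\chi(y_k).$$

Omitting terms with index $0$ or $n+1$, the gradient $g$ satisfies

$$\gamma^{-k}g_k=y_k-\psi(y_{k-1})\chi'(y_k)-\gamma^2\psi'(y_k)\chi(y_{k+1}). \tag{17}$$

The Hessian $H$ is tridiagonal. Its off-diagonal entries are nonpositive and $O(\gamma)$, and $|H_{kk}-1|\le\eta+O(\gamma^2)$. For small $\gamma$, it is diagonally dominant and $\|H-I\|\le2\eta$ everywhere. The minimizer is $x^\star=0$.

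Divide each $x_j^2/2$ equally among the at most three agents of $\bar{\mathcal N}_j^1$, and give the $k$th coupling term to agent $k$. For small $\gamma$, each local Hessian is at least $(\frac13-2\eta)I$.

*Step 2: the gradient stays nonnegative.* Start from $y=\mathbf 1$ with zero speeds, so that $g(0)=\gamma e_1$. Put $v=-\dot x$. Then $\dot g=-Hv$ and $v_kg_k\ge0$.

At a given time let $\mathcal P=\{k:g_k<0\text{ or }v_k<0\}$. On $\mathcal P$ both $g$ and $v$ are nonpositive, and off $\mathcal P$ both are nonnegative. Since $\dot g_k=0$ a.e. on $\{g_k=0\}$, we have a.e.

$$\frac{d}{dt}\sum_k(-g_k)^+=\sum_{k\in\mathcal P}(Hv)_k=\sum_jv_j\sum_{k\in\mathcal P}H_{kj}\le0 .$$

The inequality holds because the inner sum is nonnegative for $j\in\mathcal P$ and nonpositive otherwise. Thus $g\ge0$ at all times.

*Step 3: the agents move in succession.* Let $t_k$ be the first time at which $y_k=\eta$, and set $t_0=0$. These times are finite by Theorem 3.

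For $k\ge2$, we have $\psi(y_{k-1})=1$ on $[0,t_{k-1}]$. On that interval, (17) gives $|g_k|=O(|y_k-1|)$ near $y_k=1$. Grönwall's inequality, applied to $|y_k-1|+c_k$, shows that $y_k=1$ and $c_k=0$ until $t_{k-1}$.

On $[t_{k-1},t_k]$ we have $\psi'(y_k)=0$, so $0\le g_k\le x_k$. Hence

$$\dot x_k=-c_k+f_1,\qquad \dot c_k=x_k-f_2,\qquad f_1,f_2\ge0 .$$

Measure time from $t_{k-1}$. For $t\le\min\{\pi/2,\,t_k-t_{k-1}\}$, variation of constants gives

$$x_k(t)=\gamma^k\cos t+\int_0^t\big(\cos(t-s)f_1(s)+\sin(t-s)f_2(s)\big)\,ds\ge\gamma^k\cos t .$$

Therefore $t_k-t_{k-1}\ge\arccos\eta$. Since $x_n\neq0$ up to time $t_n\ge n\arccos\eta$, letting $\eta\downarrow0$ proves the theorem. □

## V. Conclusions

When the gains start at or above the input bound, the integral gain law makes a signum observer converge in fixed time on every digraph reachable from the observed signal. With arbitrarily small input mismatch allowed, its worst-case settling time is exactly the resistance sum (4). The same law gives the signed gradient descent the sharp deadline $n\pi/(2\sqrt\lambda)$ on differentiable $\lambda$-strongly convex costs.

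Two questions remain open. For an exactly common input we have determined the worst-case order over 2-hop neighborhoods, but not the worst case on each graph. We also do not know whether the closed loop of [1] always settles when its observer gains start below the agents' speeds.
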